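\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pO}{\pi_{\Omega}}
\newcommand{\pX}{\pi_{X}}
\newcommand{\tO}{\widetilde{\Omega}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\core}{core}

\begin{document}

\title{Nonautonomous control sets and finite coverings of the base flow}
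\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control-affine systems with compact convex control range and globally defined solutions are considered over an arbitrary minimal driving flow. Under accessibility, every control set with nonvoid interior is shown to have an open and dense core which is fibered over a finite minimal covering of the driving flow. This covering is the only obstruction to exact controllability in prescribed large time, uniformly on compact subsets of the core. Every finite minimal covering occurs, and the core may be smaller than the interior. As a consequence, these control sets are characterized by transitivity and recurrence properties of the control flow.
\end{abstract}

\section{Introduction\label{Section1}}

This paper determines which states can be joined, and at which large times, in the control sets of nonautonomous control-affine systems
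\begin{equation}
\dot{x}(t)=f_{0}(\omega\cdot t,x(t))+\sum_{i=1}^{m}u_{i}(t)f_{i}(\omega\cdot t,x(t)),\quad u(t)\in U. \label{control}
\end{equation}
The state $x$ lies in a connected smooth manifold $M$ of dimension $d$. The excitation $\omega$ lies in a compact metric space $\Omega$ carrying a minimal continuous flow $\sigma(t,\omega)=\omega\cdot t$. The vector fields $f_{i}$ and their first derivatives with respect to $x$ are continuous on $X:=\Omega\times M$. The control range $U\subset\mathbb{R}^{m}$ is compact and convex, and $\cU$ is the set of all $u\in L^{\infty}(\mathbb{R},\mathbb{R}^{m})$ with values in $U$. Throughout, the solutions $\varphi(t,z,u)$ with initial value $z=(\omega,x)\in X$ are assumed to exist for all $t\in\mathbb{R}$.

For autonomous systems, the theory of control sets rests on two facts, both valid under local accessibility; cf. Colonius and Kliemann \cite{ColK00} and Kawan \cite{Kawan13}. Approximate controllability becomes exact in the interior of a control set, and the control sets with nonvoid interior correspond to maximal topologically transitive sets of the control flow. Controllability in prescribed time is tied to strong accessibility; cf. Sussmann and Jurdjevic \cite{SJ72} and Jouan \cite{Jouan}. Control sets for periodic and almost periodic excitations were studied by Gayer \cite{Gayer} and by Colonius and Wichtrey \cite{ColW09}. For linear systems, uniform controllability over the hull of the coefficients goes back to Artstein \cite{Art82} and Johnson and Nerurkar \cite{JN92}. Boundaries of invariant sets for additive controls are analyzed by Kourliouros, Longo, and Rasmussen \cite{KLR26}.

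Our starting point is the work of Colonius and Fabbri \cite{CF25}, who define control sets $D\subset X$ and the control flow for (\ref{control}). They obtain versions of the two facts above in a tube around a continuous nonautonomous equilibrium, assuming uniform local controllability along it \cite[Theorems 30 and 31]{CF25}. For a general control set the autonomous arguments break down. These arguments produce closed loops, and over an aperiodic base there are none. Moreover, the definition of $D$ leaves the time free, while an exact transfer has to arrive at the time dictated by the excitation.

The main result is Theorem \ref{Theorem_main}. It applies to every control set $D$ with nonvoid interior of an accessible system, and more generally whenever $\inte D$ contains a single robust transition (Definition \ref{Definition_regular}). Neither $D$ nor $M$ has to be compact. We construct an open and dense subset $G$ of $D$, the \emph{core}, a minimal flow $\tO$ which is a \emph{finite} covering of $\Omega$, and a continuous \emph{phase map} $p:G\rightarrow\tO$. For every compact $Q\subset G$ there is $T>0$ such that, for all $z,w\in Q$ and all $t\geq T$,
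\begin{equation}
z\text{ can be steered to }w\text{ in time }t\quad\Longleftrightarrow\quad p(w)=p(z)\cdot t. \label{equivalence}
\end{equation}
Thus all that the system remembers of its initial state, besides the excitation, is one of finitely many sheets. Theorem \ref{Theorem_perturbation} shows that, under a controllability condition on a linearization, compact parts of the core persist under perturbations and the number of sheets can only pass to a divisor. Theorems \ref{Theorem_mixing} and \ref{Theorem_automorphic} show that the control flow on the lift of $D$ is topologically transitive, that it is mixing if and only if $\tO$ is, and that, for aperiodic $\sigma$, almost one-to-one extensions of $\tO$ are dense in it. For accessible systems, Theorem \ref{Theorem_equivalence} characterizes the lifts of all control sets with nonvoid interior in terms of the control flow alone.

The paper is organized as follows. Section \ref{Section2} collects notation and elementary lemmas. Section \ref{Section3} constructs the core, Section \ref{Section4} proves (\ref{equivalence}), and Section \ref{Section5} treats the control flow. The examples in Section \ref{Section6} show that the results are sharp. Every finite minimal covering occurs. Both autonomous facts become false if they are transferred literally, the first one already for the cubic equations considered in \cite[Example 4]{CF25}. Finally, a control set with a single sheet need not contain a continuous equilibrium.

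The sheets of $\tO$ are analogous to the cyclic classes of an irreducible Markov chain. The counting argument in Lemma \ref{Lemma_relation} is close in spirit to arguments on synchronizing automata (Culik, Karhum\"{a}ki, and Kari \cite{CKK02}) and on the class degree of factor codes (Allahbakhshi and Quas \cite{AQ13}). For skew product flows without control, finite coverings of the base were obtained by Sacker and Sell \cite{SS74} under separation hypotheses. No hypothesis of that kind is needed here.

\section{Preliminaries\label{Section2}}

In this section we fix the notation, introduce our hypothesis on control sets, and note some properties of minimal sets.

Put $\psi(t,z,u):=(\omega\cdot t,\varphi(t,z,u))$ for $z=(\omega,x)$. With the weak$^{\ast}$ topology, $\cU$ is compact and metrizable, and the control flow
\[
\Phi_{t}(u,z):=(\theta_{t}u,\psi(t,z,u)),\qquad\theta_{t}u:=u(t+\cdot),
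\]
is a continuous flow on $\cU\times X$; cf. \cite[Theorem 3]{CF25}. The projections to $\Omega$ and $X$ are $\pO$ and $\pX$, and $A_{\omega}$ is the fiber of a set $A$ over $\omega$. For $A\subset X$ and $t\in\mathbb{R}$ let
\[
\R_{t}(A):=\{\psi(t,z,u)\mid z\in A,\ u\in\cU\},\qquad\R^{\pm}(A):=\bigcup\nolimits_{t\geq0}\R_{\pm t}(A).
\]
Then $w\in\R_{t}(z)$ is equivalent to $z\in\R_{-t}(w)$, and this is a closed condition on $(t,z,w)$ since $\cU$ is compact. The maps $\psi(t,\cdot,u)$ are homeomorphisms of $X$, so $\R_{t}(A)$ and $\R^{\pm}(A)$ are open if $A$ is open. We call $A$ \emph{viable} if each of its points lies on a trajectory which stays in $A$ for all $t\in\mathbb{R}$. The following notion is taken from \cite[Definition 26]{CF25}.

\begin{definition}
\label{Definition_control_set}A control set is a nonvoid set $D\subset X$ which is maximal with respect to two properties: (i) from every $z\in D$ some trajectory stays in $D$ for all $t\geq0$; (ii) $D\subset\cl\R^{+}(z)$ for every $z\in D$.
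\end{definition}

By continuity, $w\in\cl\R^{+}(z)$ implies $\cl\R^{+}(w)\subset\cl\R^{+}(z)$. Hence every nonvoid set with (i) and (ii) lies in a control set, and different control sets are disjoint. Interiors of control sets are always taken in $X$.

\begin{definition}
\label{Definition_regular}(i) System (\ref{control}) is accessible if, for all $z\in X$ and $t\neq0$, the set $\R_{t}(z)$ has nonvoid interior in the fiber $\{\pO(z)\cdot t\}\times M$.

(ii) Let $t>0$ and $w\in\R_{t}(z)$. This transition is robust, written $z\Rightarrow_{t}w$, if there are open neighborhoods $V$ of $z$ and $W$ of $w$ such that
\begin{equation}
w^{\prime}\in\R_{t}(z^{\prime})\text{ for all }z^{\prime}\in V,\ w^{\prime}\in W\text{ with }\pO(w^{\prime})=\pO(z^{\prime})\cdot t. \label{robust}
\end{equation}

(iii) A control set $D$ is regular if $z\Rightarrow_{t}w$ for some $z,w\in\inte D$ and $t>0$.
\end{definition}

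By Krener's theorem \cite{Krener}, accessibility holds if $\inte U\neq\emptyset$ and, for every $\omega$, the fields $\partial_{t}+f_{0},f_{1},\dots,f_{m}$ on $\mathbb{R}\times M$ are smooth and generate a Lie algebra of full rank. Transporting $V$ and $W$ with fixed controls, one sees that for $r,s\geq0$
\begin{equation}
z\Rightarrow_{t}w,\quad z_{1}\in\R_{-r}(z),\quad w_{1}\in\R_{s}(w)\qquad\text{imply}\qquad z_{1}\Rightarrow_{r+t+s}w_{1}. \label{ideal}
\end{equation}
We fix a countable base $(B_{j})$ of nonvoid open subsets of $M$.

\begin{lemma}
\label{Lemma_criteria}(i) For an accessible system, every control set with nonvoid interior is regular.

(ii) Suppose that on $[0,t]$ the control $u$ takes values in a compact subset of $\inte U$ and the linearization along $\psi(\cdot,z,u)$ is controllable. Then $z\Rightarrow_{t}\psi(t,z,u)$.
\end{lemma}

\begin{proof}
(i) Choose a nonvoid open set $V_{0}\subset D$ and $t>0$ with $\R_{t}(V_{0})\subset\inte D$. The sets $F_{j}:=\{z\in V_{0}\mid\{\pO(z)\cdot t\}\times B_{j}\subset\R_{t}(z)\}$ are closed in $V_{0}$ and cover it. By Baire's theorem some $F_{j}$ has an interior point $z$. Then $z\Rightarrow_{t}(\pO(z)\cdot t,y)$ for $y\in B_{j}$.

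(ii) There are $v_{1},\dots,v_{d}\in L^{\infty}([0,t],\mathbb{R}^{m})$ such that $F_{z}(a):=\varphi(t,z,u+\sum a_{j}v_{j})$ has an invertible derivative at $a=0$. In a suitable chart, $F_{z}(0)=0$ and $F_{z}^{\prime}(0)=I$. For small $r>0$ the controls with $|a|\leq r$ are admissible and $|F_{z}(a)-a|\leq r/3$. For $z^{\prime}$ near $z$ it follows that $|F_{z^{\prime}}(a)-a|\leq2r/3$ on this ball. If $|y|\leq r/3$, Brouwer's theorem gives a fixed point of $a\mapsto a-F_{z^{\prime}}(a)+y$, that is, a solution of $F_{z^{\prime}}(a)=y$.
\end{proof}

Minimal sets are understood to be nonvoid and compact. Recall that the orbits in a minimal set visit each nonvoid relatively open subset with uniformly bounded gaps in time. A minimal set is the closure of an orbit and hence connected.

\begin{lemma}
\label{Lemma_minimal}Let $\cK$ be a minimal set of $\Phi$ and $K:=\pX\cK$.

(i) The set $K$ is viable and $\pO K=\Omega$.

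(ii) If $V\subset X$ is open and $\R^{+}(V)$ meets $K$, then $\R^{+}(K)\subset\R^{+}(V)$. The same holds for $\R^{-}$.

(iii) If $\cV$ is a nonvoid open subset of $\cK$, then $\pO\cV$ has nonvoid interior.
\end{lemma}

\begin{proof}
Assertion (i) follows from invariance of $\cK$ and minimality of $\Omega$. In (ii), every negative semiorbit in $\cK$ meets the open set $\pX^{-1}\R^{+}(V)$, and hence $K\subset\R^{+}(V)$. For (iii), take a compact set $\cV_{0}\subset\cV$ with nonvoid interior in $\cK$. Finitely many time translates of $\cV_{0}$ cover $\cK$. Thus finitely many translates of the closed set $\pO\cV_{0}$ cover $\Omega$, and so it has an interior point.
\end{proof}

The next example displays the obstruction which will turn out to be the only one.

\begin{example}
\label{Example_circle}Let $M=\mathbb{T}:=\mathbb{R}/2\pi\mathbb{Z}$ and $\Omega=\mathbb{T}^{2}$ with $\omega\cdot t=\omega+t\gamma$, where $\gamma_{1},\gamma_{2}$ are rationally independent. For $N\in\mathbb{N}$ consider
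\[
\dot{x}=\gamma_{1}/N-\sin(Nx-\omega_{1}-\gamma_{1}t)+u,\qquad|u|\leq1/2.
\]
The function $y(\omega,x):=Nx-\omega_{1}$ satisfies $\dot{y}=N(u-\sin y)$. On $D:=\{|y|\leq\pi/6\}$ the angle $\eta:=x-y/N$ satisfies $\dot{\eta}=\gamma_{1}/N$ for every control. Hence the system on $D$ is the product of the equation for $y$ and a minimal flow on $\tO=\{(\omega,\eta)\mid N\eta=\omega_{1}\}$. It follows that $D$ is a connected control set. Each fiber $D_{\omega}$ consists of $N$ arcs, and trajectories starting in different arcs never meet.
\end{example}

\section{Cores of control sets\label{Section3}}

In this section we show that every regular control set is organized around a minimal set of the control flow. This minimal set replaces the closed loops of the autonomous theory.

\begin{definition}
The core of a control set $D$ is
\[
\core D:=\{z\in D\mid D\subset\cl\R^{-}(z)\}.
\]
A minimal set $\cK$ of $\Phi$ is robust if $\pX k\Rightarrow_{t}\pX\Phi_{t}k$ for some $k\in\cK$ and $t>0$.
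\end{definition}

Thus $z\in D$ is in the core if and only if $z\in\R^{+}(V)$ for every open set $V$ meeting $D$. The name is borrowed from the discrete time theory of Albertini and Sontag \cite{AS93}.

\begin{lemma}
\label{Lemma_core}Let $\cK$ be a minimal set of $\Phi$ and $K=\pX\cK$. Suppose that there are open sets $V^{+}\subset\R^{+}(K)$ and $V^{-}\subset\R^{-}(K)$ such that $\R^{+}(V^{+})$ and $\R^{-}(V^{-})$ meet $K$. Then $G:=\R^{+}(K)\cap\R^{-}(K)$ is open, it is the core of a control set $D$, and it is dense in $D$.
\end{lemma}

\begin{proof}
By Lemma \ref{Lemma_minimal}(ii), $\R^{\pm}(K)=\R^{\pm}(V^{\pm})$, so these sets and $G$ are open. If an open set $V$ meets $G$, then $\R^{+}(V)$ and $\R^{-}(V)$ meet $K$, and hence
\begin{equation}
G\subset\R^{+}(V)\cap\R^{-}(V). \label{two_sided}
\end{equation}
Since $K$ is viable, so is $G$. Therefore $G$ lies in a control set $D$. Every point of $D$ can be steered into the open set $G$, so $D\subset\R^{-}(K)$. This set is open and $D\subset\cl\R^{+}(K)$, whence $G$ is dense in $D$. Now (\ref{two_sided}) holds for every open $V$ meeting $D$, which shows $G\subset\core D$. Conversely, $\core D\subset\R^{+}(G)\cap D\subset G$.
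\end{proof}

\begin{theorem}
\label{Theorem_core}(i) If $\cK$ is a robust minimal set and $K=\pX\cK$, then $\R^{+}(K)\cap\R^{-}(K)$ is the core of a regular control set.

(ii) Every regular control set $D$ arises in this way. Its core is open in $X$ and dense in $D$.
\end{theorem}

\begin{proof}
(i) Let (\ref{robust}) hold for a transition along $\cK$ in time $t_{0}$. We may assume that $V=O\times B$ and $W=(O\cdot t_{0})\times B^{\prime}$. The set
\begin{equation}
\cV:=\{k\in\cK\mid\pX k\in V,\ \pX\Phi_{t_{0}}k\in W\} \label{gate}
\end{equation}
is nonvoid and open in $\cK$. By Lemma \ref{Lemma_minimal}(iii), $O_{1}:=\inte\pO\cV$ is nonvoid. Over each point of $O_{1}$ there is an element of $\cV$, so (\ref{robust}) gives
\begin{equation}
V^{-}:=O_{1}\times B\subset\R_{-t_{0}}(K),\qquad V^{+}:=(O_{1}\cdot t_{0})\times B^{\prime}\subset\R_{t_{0}}(K). \label{Vpm}
\end{equation}
Both sets meet $K$, and Lemma \ref{Lemma_core} applies. The resulting control set is regular because its interior contains $K$.

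(ii) Let $z\Rightarrow_{t_{0}}w=(\omega,y)$ with neighborhoods $V,W\subset D$ as in (\ref{robust}). Choose a compact neighborhood $C\subset V$ of $z$ such that $C^{\prime}:=((\pO C)\cdot t_{0})\times\{y\}\subset W$. Every point of $C$ can be steered to $C^{\prime}$ in time $t_{0}$. The open sets $\R_{-s}(\inte C)$, $s\geq0$, cover $D$. By compactness there is $S$ such that every point of $C^{\prime}$ can be steered to $C$ in time at most $S$. Alternating these two moves, we obtain a positive semiorbit of $\Phi$ which meets the compact set
\[
\mathcal{C}:=\{(u,z^{\prime})\in\cU\times C\mid\psi(t_{0},z^{\prime},u)\in C^{\prime}\}
\]
in every closed time interval of length $L:=t_{0}+S$. This semiorbit lies in the compact set $\bigcup_{0\leq s\leq L}\Phi_{-s}\mathcal{C}$. Hence this set contains a minimal set $\cK$, and by invariance $\cK$ meets $\mathcal{C}$. Thus $\cK$ is robust. The control set provided by (i) meets $C$, so it equals $D$.
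\end{proof}

\begin{lemma}
\label{Lemma_properties}Let $G$ be the core of a regular control set and let $K$ be as in Theorem \ref{Theorem_core}.

(i) The set $G$ is viable, every trajectory segment with end points in $G$ lies in $G$, and (\ref{two_sided}) holds for every nonvoid open $V\subset G$.

(ii) For every compact $Q\subset G$ there is $T>0$ with $Q\subset\R_{T}(K)\cap\R_{-T}(K)$, and $Q$ lies in a compact viable subset of $G$.

(iii) For every $z\in G$ there are $w\in G$ and $t>0$ with $w\Rightarrow_{t}z$.
\end{lemma}

\begin{proof}
Assertion (i) follows from the formula for $G$ and the proof of Lemma \ref{Lemma_core}.

(ii) By (\ref{Vpm}), the open sets $\R_{s}(V^{+})$, $s\geq0$, which cover $G$, satisfy $\R_{s}(V^{+})\subset\R_{s+t_{0}}(K)$. Since $K$ is viable, $\R_{t}(K)$ increases with $t\geq0$. Together with the same argument in negative time this yields $T$. The required compact viable set is
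\[
\{\psi(s,z,u)\mid z\in K,\ u\in\cU,\ 0\leq s\leq2T,\ \psi(2T,z,u)\in K\}.
\]

(iii) Go backwards from $z$ to $K$, follow an orbit in $\cK$ backwards for at least time $t_{0}$ until it meets the set (\ref{gate}), and use (\ref{ideal}).
\end{proof}

Regular control sets exist in every dissipative accessible system.

\begin{proposition}
\label{Proposition_existence}Let the system be accessible and let $C\subset X$ be nonvoid and compact. If $\R^{+}(C)=C$ or $\R^{-}(C)=C$, then $\inte C\neq\emptyset$. In the first case $C$ contains a compact regular control set.
\end{proposition}

\begin{proof}
Minimality gives $\pO C=\Omega$, and by accessibility every fiber of $C$ has nonvoid interior. Thus the closed sets $\{\omega\mid\{\omega\}\times B_{j}\subset C\}$ cover $\Omega$, and Baire's theorem yields $\inte C\neq\emptyset$. In the first case, Zorn's lemma provides a minimal nonvoid compact $D\subset C$ with $\R^{+}(D)=D$. Then $\cl\R^{+}(z)=D$ for all $z\in D$, so $D$ is a control set. It is regular by the first assertion and Lemma \ref{Lemma_criteria}(i).
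\end{proof}

\section{Exact controllability\label{Section4}}

In this section we construct the phase map and prove the main result. Let $G$ be the core of a regular control set and let $K\subset G$ be as in Theorem \ref{Theorem_core}.

For $z\in G$ and $t\geq0$, the points of $G\cap\R_{-t}(z)$ are called the $t$\emph{-ancestors} of $z$. They exist for every $t$, since $G$ is viable. We write $z\sim z^{\prime}$ if $z$ and $z^{\prime}$ have a common $t$-ancestor for some $t$, and hence for all larger $t$. This reflexive and symmetric relation is a subset of
\[
G^{(2)}:=\{(z,z^{\prime})\in G\times G\mid\pO z=\pO z^{\prime}\}.
\]

\begin{lemma}
\label{Lemma_relation}(i) The relation $\sim$ is an equivalence relation, and it is open and closed in $G^{(2)}$.

(ii) There is $N\in\mathbb{N}$ such that every fiber $G_{\omega}$ consists of exactly $N$ classes.

(iii) If $w$ and $w^{\prime}$ are $t$-ancestors of $z$ and $z^{\prime}$, respectively, then $w\sim w^{\prime}$ if and only if $z\sim z^{\prime}$.
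\end{lemma}

\begin{proof}
Step 1. The relation is open. Let $z\sim z^{\prime}$. By Lemma \ref{Lemma_properties}(iii) and (\ref{ideal}) there are $v=(\omega,y)\in G$ and $t>0$ with $v\Rightarrow_{t}z$ and $v\Rightarrow_{t}z^{\prime}$. If $(z_{1},z_{1}^{\prime})\in G^{(2)}$ is close to $(z,z^{\prime})$, then $(\pO(z_{1})\cdot(-t),y)$ is close to $v$, and hence it is a common $t$-ancestor of $z_{1}$ and $z_{1}^{\prime}$.

Step 2. Call a tuple $(z_{1},\dots,z_{n})$ in one fiber of $G$ \emph{independent} if $z_{i}\not\sim z_{j}$ for $i\neq j$. Replacing all entries by $t$-ancestors, with the same $t$, preserves independence. By Step 1, limits in $G^{n}$ of independent tuples are independent.

The unrelated pairs in $G^{(2)}\cap(K\times K)$ form a compact set which misses the diagonal. So their distances are bounded below, and the length of independent tuples in the compact set $K$ is bounded. By Lemma \ref{Lemma_properties}(ii), every independent tuple can be replaced by a tuple of $T$-ancestors in $K$. Hence independent tuples have a maximal length $N$, which is attained by a tuple $(k_{1},\dots,k_{N})$ in $K$.

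Step 3. Every $z\in G$ belongs to an independent tuple $(z,z_{2},\dots,z_{N})$ with $z_{2},\dots,z_{N}\in K$. Indeed, by (\ref{two_sided}) there are $t_{n}\geq0$ and $t_{n}$-ancestors $z_{1}^{n}$ of $k_{1}$ with $z_{1}^{n}\rightarrow z$. For $i\geq2$ choose $t_{n}$-ancestors $z_{i}^{n}\in K$ of $k_{i}$, and pass to a convergent subsequence. In particular, every fiber of $K$ contains an independent $N$-tuple.

Step 4. Any two $t$-ancestors $w,w^{\prime}$ of the same point $z$ are related. To see this, complete $z$ as in Step 3 and choose $t$-ancestors $w_{i}$ of $z_{i}$. The tuples $(w,w_{2},\dots,w_{N})$ and $(w^{\prime},w_{2},\dots,w_{N})$ are independent. If $w\not\sim w^{\prime}$, then $(w,w^{\prime},w_{2},\dots,w_{N})$ would be independent, contrary to the choice of $N$.

Now let $z\sim z^{\prime}$ and $z^{\prime}\sim z^{\prime\prime}$. For large $t$ these pairs have common $t$-ancestors $w$ and $w^{\prime}$, respectively. Both are $t$-ancestors of $z^{\prime}$, so $w\sim w^{\prime}$ and therefore $z\sim z^{\prime\prime}$. Thus $\sim$ is an equivalence relation, and (ii) follows from Step 3.

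In (iii), it is clear that $w\sim w^{\prime}$ implies $z\sim z^{\prime}$. Conversely, let $z$ and $z^{\prime}$ have a common $s$-ancestor with $s\geq t$. The two trajectories from it pass through $t$-ancestors $v$ of $z$ and $v^{\prime}$ of $z^{\prime}$. Then $w\sim v\sim v^{\prime}\sim w^{\prime}$.

Step 5. The relation is closed. Let $z_{n}\sim z_{n}^{\prime}$ and $(z_{n},z_{n}^{\prime})\rightarrow(z,z^{\prime})$ in $G^{(2)}$. Choose independent tuples $(v_{1}^{n},\dots,v_{N}^{n})$ in $K$ over $\pO z_{n}$. Along a subsequence they converge to an independent tuple $(v_{1},\dots,v_{N})$. By (ii), $z\sim v_{i}$ and $z^{\prime}\sim v_{j}$ for some $i,j$. For large $n$, Step 1 gives $v_{i}^{n}\sim z_{n}\sim z_{n}^{\prime}\sim v_{j}^{n}$. Hence $i=j$ and $z\sim z^{\prime}$.
\end{proof}

A \emph{covering flow of degree} $N\in\mathbb{N}$ is a continuous flow $\xi\cdot t$ on a compact metric space $\tO$, together with an $N$-sheeted covering map $q:\tO\rightarrow\Omega$ satisfying $q(\xi\cdot t)=q(\xi)\cdot t$.

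\begin{theorem}
\label{Theorem_main}Let $D$ be a regular control set of (\ref{control}), for instance a control set with nonvoid interior of an accessible system, and let $G=\core D$. Then there are a minimal covering flow $q:\tO\rightarrow\Omega$ of finite degree and a continuous open surjection $p:G\rightarrow\tO$ with $q\circ p=\pO$ such that:

(i) If $z,w\in G$, $t\in\mathbb{R}$, and $w\in\R_{t}(z)$, then $p(w)=p(z)\cdot t$.

(ii) For every compact $Q\subset G$ there is $T(Q)>0$ such that $w\in\R_{t}(z)$ for all $z,w\in Q$ and $t\geq T(Q)$ with $p(w)=p(z)\cdot t$.

\noindent The pair $(\tO,p)$ is unique up to an isomorphism of flows over $\Omega$.
\end{theorem}

\begin{proof}
Step 1. The covering. Give $\tO:=G/\!\sim$ the quotient topology, let $p$ be the quotient map, and let $q$ be induced by $\pO$. Fix $\omega$ and representatives $(\omega,x_{1}),\dots,(\omega,x_{N})$ of the classes in $G_{\omega}$. Since $G$ is open and $\sim$ is closed, the points $(\omega^{\prime},x_{i})$ lie in $G$ and are independent for all $\omega^{\prime}$ in an open neighborhood $O$ of $\omega$. By Lemma \ref{Lemma_relation}, the sets
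\[
G_{i}:=\{z\in G\mid\pO z\in O,\ z\sim(\pO z,x_{i})\},\qquad i=1,\dots,N,
\]
are open unions of classes and partition $G\cap\pO^{-1}O$. The map $q$ sends the open set $p(G_{i})$ bijectively onto $O$, with continuous inverse $\omega^{\prime}\mapsto p(\omega^{\prime},x_{i})$. Thus $q$ is an $N$-sheeted covering, and $\tO$ is compact and metrizable. Since $\pO$ is open, so is $p$. Through every $(\omega,x)\in G$ there is a continuous local section $\xi\mapsto(q(\xi),x)$ of $p$.

Step 2. The flow. Define $p(z)\cdot t:=p(w)$ for any $w\in G\cap\R_{t}(z)$. By viability and Lemma \ref{Lemma_relation}(iii) this is well defined, and (i) holds. The group property follows by evaluating $p$ along entire trajectories in $G$. If $\psi(t,z,u)\in G$ and $s$ is a local section through $z$, then $\xi\cdot t^{\prime}=p(\psi(t^{\prime},s(\xi),u))$ for $(t^{\prime},\xi)$ near $(t,p(z))$. So the flow is continuous. It is minimal since $\R^{+}(z)$ meets $p^{-1}(O)$ for every $z\in G$ and every nonvoid open $O\subset\tO$.

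Step 3. For (ii) we may assume, by Lemma \ref{Lemma_properties}(ii), that $Q$ is nonvoid and viable. Then $p(Q)$ is closed and invariant, so the compact sets $Q^{\xi}:=Q\cap p^{-1}(\xi)$ are nonvoid. We claim that there are a nonvoid open set $V\subset G$ and $t_{1}>0$ with
\begin{equation}
Q^{p(v)\cdot t_{1}}\subset\R_{t_{1}}(v)\quad\text{for all }v\in V. \label{source}
\end{equation}
Fix $\xi_{0}\in\tO$. By Lemma \ref{Lemma_properties}(iii), each $z\in Q^{\xi_{0}}$ is reached robustly from some point of $G$, and the same point serves for a neighborhood of $z$ in $Q^{\xi_{0}}$. By compactness, viability, and (\ref{ideal}) we find a single time $t$ and points $v_{1},\dots,v_{r}\in p^{-1}(\xi_{0}\cdot(-t))$ such that every $z\in Q^{\xi_{0}}$ satisfies $v_{j}\Rightarrow_{t}z$ for some $j$.

Finitely many equivalent points have a common ancestor. Indeed, by Lemma \ref{Lemma_relation}(iii) a common $s$-ancestor of $v_{1},\dots,v_{j}$ is related to any $s$-ancestor of $v_{j+1}$, and one proceeds by induction. Hence there are $v_{0}\in G$ and $t_{1}>0$ with $v_{0}\Rightarrow_{t_{1}}z$ for all $z\in Q^{\xi_{0}}$. Using compactness again, we obtain an open neighborhood $V\subset G$ of $v_{0}$ and an open set $W\supset Q^{\xi_{0}}$ for which (\ref{robust}) holds with time $t_{1}$. The compact set $p(Q\setminus W)$ does not contain $\xi_{0}=p(v_{0})\cdot t_{1}$. Shrinking $V$ so that $p(V)\cdot t_{1}$ misses this set, we get (\ref{source}).

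Step 4. The open sets $\R_{-s}(V)$, $s\geq0$, cover $Q$. So there is $S$ such that every $z\in Q$ can be steered to a point $v\in V$ in some time $s\leq S$. Put $T(Q):=S+t_{1}$, and let $t\geq T(Q)$ and $w\in Q^{p(z)\cdot t}$. Since $Q$ is viable, $w$ has a $(t-s-t_{1})$-ancestor $w^{\prime}\in Q$. By (i), $p(w^{\prime})=p(v)\cdot t_{1}$, so $w^{\prime}\in\R_{t_{1}}(v)$ by (\ref{source}). Concatenation gives $w\in\R_{t}(z)$.

Step 5. Let $p^{\prime}$ be another map with the stated properties. By (i), $z\sim z^{\prime}$ implies $p^{\prime}(z)=p^{\prime}(z^{\prime})$. The converse follows from (ii), applied to a compact viable set $Q$ containing $z$ and $z^{\prime}$ and to a $T(Q)$-ancestor of $z$ in $Q$. Thus $p$ and $p^{\prime}$ are quotient maps with the same fibers. They differ by a homeomorphism, which conjugates the flows by (i).
\end{proof}

We call $p$ the \emph{phase map}, $\tO$ the \emph{phase flow}, and $N$ the \emph{degree} of $D$. By Lemma \ref{Lemma_relation}(ii), the degree can be read off from any single fiber of $G$.

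\begin{remark}
\label{Remark_necessary}Regularity is necessary for a description of this kind. Let $p$ be a continuous open map from a nonvoid open set $H\subset D$ to a minimal covering flow, with $q\circ p=\pO$, and let the conclusion of (ii) hold on $H$. By minimality there are $z,w\in H$ and a large $t$ with $p(w)=p(z)\cdot t$. For nearby $z^{\prime},w^{\prime}$ with $\pO(w^{\prime})=\pO(z^{\prime})\cdot t$, the points $p(w^{\prime})$ and $p(z^{\prime})\cdot t$ are close and lie in one fiber of $q$. Hence they coincide, and $z\Rightarrow_{t}w$.
\end{remark}

\begin{corollary}
\label{Corollary_degree}Let $D$ be a regular control set with core $G$ and degree $N$. If $A\subset G$ is nonvoid, compact, and viable, then every fiber $A_{\omega}$ has at least $N$ connected components. If $M=\mathbb{R}$, then $N=1$.
\end{corollary}

\begin{proof}
Since $p(A)=\tO$, the map $p$ sends $A_{\omega}$ continuously onto a set of $N$ points. Now let $M=\mathbb{R}$ and $z<z^{\prime}<z^{\prime\prime}$ in $G_{\omega}$, where $z$ and $z^{\prime\prime}$ have a common ancestor. A backward trajectory from $z^{\prime}$ must meet one of the two trajectories from this ancestor, so $z^{\prime}\sim z$. Hence the classes in each fiber are linearly ordered. The order is constant in the local trivializations of Step 1 above. So the lowest classes form an open and closed subset of the connected space $\tO$, and $N=1$.
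\end{proof}

\begin{remark}
In \cite[Theorem 30]{CF25}, $\alpha:\Omega\rightarrow M$ is a continuous equilibrium for $u=0$. It is assumed that, for some $\varepsilon,T>0$ and all $\omega$, the $\varepsilon$-ball around $\alpha(\omega)$ can be steered to $\alpha(\omega\cdot T)$ and reached from $\alpha(\omega\cdot(-T))$ in time $T$. Then $\{0\}\times\mathrm{gr}(\alpha)$ is a robust minimal set, and the degree is one by Corollary \ref{Corollary_degree}. Theorem \ref{Theorem_main} therefore gives exact controllability at all large times in the whole core, without the stronger hypothesis of \cite[Theorem 31]{CF25}.
\end{remark}

The next result is a global version. For the autonomous case see \cite[Theorem 4]{Jouan}.

\begin{corollary}
Let $M$ be compact and let the system be accessible. Suppose that for one excitation $\omega_{0}$ and all $x\in M$ the set $\R^{+}(\omega_{0},x)$ is dense in $X$. Then there is $T>0$ such that for all $\omega\in\Omega$, $x,y\in M$, and $t\geq T$ some $u\in\cU$ satisfies $\varphi(t,(\omega,x),u)=y$.
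\end{corollary}

\begin{proof}
The positively invariant compact control set from the proof of Proposition \ref{Proposition_existence} meets the fiber over $\omega_{0}$, so it equals $X$. Its core is $G=\R^{+}(K)$. The complement $C$ of $G$ is compact and nowhere dense, and $\R^{-}(C)=C$. By the same proposition $C$ is void. Since $M$ is connected, $N=1$, and Theorem \ref{Theorem_main} applies with $Q=X$.
\end{proof}

The framework of \cite{CF25} was motivated by the question of what happens to controllability at a bifurcation of the uncontrolled system. Let the $f_{i}$ depend on a parameter $\lambda$ in a metric space. We assume that they and their $x$-derivatives are jointly continuous and that all solutions are global. Objects for the parameter $\lambda$ carry a superscript, which is omitted for $\lambda=\lambda_{0}$.

\begin{theorem}
\label{Theorem_perturbation}For $\lambda=\lambda_{0}$, let $\cK$ be a minimal set containing a point $(u,z)$ which satisfies the hypothesis of Lemma \ref{Lemma_criteria}(ii). Then $K=\pX\cK$ lies in the core $G$ of a regular control set $D$. For every compact $Q\subset G$ there are $T>0$ and a neighborhood $\Lambda_{0}$ of $\lambda_{0}$ such that for $\lambda\in\Lambda_{0}$:

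(i) $w\in\R_{t}^{\lambda}(z)$ for all $z,w\in Q$ and $t\geq T$ with $p(w)=p(z)\cdot t$;

(ii) $Q$ lies in the core of a regular control set $D^{\lambda}$ whose phase flow is a factor of $\tO$ and whose degree divides the degree of $D$.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma \ref{Lemma_criteria}(ii) and Theorem \ref{Theorem_core}. Replace $Q$ by a compact neighborhood in $G$ of $Q\cup K$. It suffices to prove (i) for the new set $Q$ and (ii) for $H:=\inte Q$.

(i) The proof of Lemma \ref{Lemma_criteria}(ii) yields $V,W$, and $t_{0}$ such that (\ref{robust}) holds for all $\lambda$ near $\lambda_{0}$. Choose $L$ such that every orbit in $\cK$ meets the set $\cV$ in (\ref{gate}) during $[0,L]$, and put $T:=2T(Q)+L+t_{0}$. Let $(z,w,t)$ belong to the compact set
\[
E:=\{(z,w,t)\in Q\times Q\times[T,2T]\mid p(w)=p(z)\cdot t\}.
\]
Since $p(K)=\tO$, we can steer $z$ to $K$ in time $T(Q)$, follow an orbit in $\cK$ until it has passed from $\cV$ to $\Phi_{t_{0}}\cV$, and reach $w$ in the remaining time. Thus there are $r\geq0$ with $r+t_{0}<t$ and controls $u_{1},u_{2}$ with
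\[
\psi(r,z,u_{1})\in V,\qquad\psi(r+t_{0}-t,w,u_{2})\in W.
\]
These inclusions persist, with the same $r,u_{1},u_{2}$, under small changes of $(z,w,t)\in E$ and of $\lambda$. By (\ref{robust}) they imply $w\in\R_{t}^{\lambda}(z)$, and compactness of $E$ provides $\Lambda_{0}$. For $t>2T$, split $t$ into pieces in $[T,2T]$ and pass through points of $K$ with the appropriate phases.

(ii) By (i) and minimality of $\tO$, every point of $H$ can be steered to, and reached from, every nonvoid open subset of $H$, in times at least $T$. Hence $\R^{\lambda,+}(H)\cap\R^{\lambda,-}(H)$ lies in a control set $D^{\lambda}$, which is regular by Remark \ref{Remark_necessary}. Its core $G^{\lambda}$ meets $H$ in a nonvoid open set, so $H\subset G^{\lambda}$ by Lemma \ref{Lemma_properties}(i).

By (i), two points of $H$ with the same value of $p$ have a common ancestor in $K$ for the parameter $\lambda$. Therefore $p^{\lambda}=h\circ p$ on $H$ with a continuous map $h:\tO\rightarrow\tO^{\lambda}$ over $\Omega$. Again by (i), $h(\xi\cdot t)=h(\xi)\cdot t$ for $t\geq T$, and hence for all $t$. The map $h$ is a local homeomorphism from a compact space to a connected one, so it is a covering. The degrees multiply, which proves the assertion.
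\end{proof}

For $\dot{x}=f_{0}(\omega\cdot t,x)+u$ in $\mathbb{R}^{d}$ with $0\in\inte U$, the theorem applies to every minimal set of the uncontrolled system. This set does not have to be hyperbolic or a continuous graph, and it may disappear under the perturbation.

\section{Relation to topologically transitive sets\label{Section5}}

In this section we describe the control flow over a regular control set $D$ with core $G$. Put
\[
\cG:=\{(u,z)\in\cU\times X\mid\psi(t,z,u)\in G\text{ for all }t\in\mathbb{R}\},\qquad\cD:=\cl\cG.
\]
We call $\cD$ the \emph{lift} of $D$. It is invariant and $G\subset\pX\cD\subset\cl G$. The map $P:=p\circ\pX:\cG\rightarrow\tO$ is continuous and commutes with the flows.

A flow $\phi$ is \emph{topologically transitive} if for all nonvoid open sets $\cV_{1},\cV_{2}$ one has $\phi_{t}\cV_{1}\cap\cV_{2}\neq\emptyset$ for some $t>0$, and then for arbitrarily large $t$. This property is called topological mixing in \cite{CF25}. We reserve the word \emph{mixing} for the case where the intersection is nonvoid for all large $t$.

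\begin{lemma}
\label{Lemma_window}Let $\cV\subset\cU\times X$ be an open set meeting $\cD$. Then there are a nonvoid open set $O\subset\tO$, a continuous section $s:\cl O\rightarrow G$ of $p$, a control $v$, a time $L>0$, and a compact set $Q\subset G$ such that for all $\xi\in\cl O$:

(i) $(u,s(\xi))\in\cV$ for every $u\in\cU$ with $u=v$ on $[-L,L]$;

(ii) $\psi(t,s(\xi),v)\in Q$ for $|t|\leq L$.
\end{lemma}

\begin{proof}
Take $(v,z)\in\cV\cap\cG$ and an open product neighborhood $\mathcal{N}\times V\subset\cV$ of it. The compact sets $\{u\in\cU\mid u=v\text{ on }[-L,L]\}$ decrease to $\{v\}$, so one of them lies in $\mathcal{N}$. Now restrict a local section through $z$ to a sufficiently small neighborhood of $p(z)$.
\end{proof}

\begin{theorem}
\label{Theorem_mixing}The control flow on the lift of a regular control set is topologically transitive. It is mixing if and only if the phase flow is mixing.
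\end{theorem}

\begin{proof}
For open sets $\cV_{1},\cV_{2}$ meeting $\cD$, choose $O_{j},s_{j},v_{j},L_{j},Q_{j}$ by Lemma \ref{Lemma_window}. Suppose that
\[
t\geq L_{1}+L_{2}+T(Q_{1}\cup Q_{2}),\qquad\xi\in O_{1},\qquad\xi\cdot t\in O_{2}.
\]
By Theorem \ref{Theorem_main}, $\psi(L_{1},s_{1}(\xi),v_{1})$ can be steered to $\psi(-L_{2},s_{2}(\xi\cdot t),v_{2})$ in time $t-L_{1}-L_{2}$. Insert this segment between the two segments from Lemma \ref{Lemma_window}(ii), and prolong the result in $G$ in both directions. This gives a point of $\cG\cap\cV_{1}$ which $\Phi_{t}$ maps to $\cV_{2}$. Suitable pairs $(t,\xi)$ exist by minimality of $\tO$, and they exist for all large $t$ if $\tO$ is mixing.

Conversely, let $O_{1},O_{2}\subset\tO$ be nonvoid and open. The sets $\cV_{j}:=\cD\cap\pX^{-1}p^{-1}O_{j}$ are nonvoid and open in $\cD$. By Theorem \ref{Theorem_main}(i), $\Phi_{t}\cV_{1}\cap\cV_{2}\neq\emptyset$ implies $(O_{1}\cdot t)\cap O_{2}\neq\emptyset$.
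\end{proof}

Next we identify the substitute for periodic trajectories. We call $\sigma$ \emph{periodic} if $\Omega$ is a point or a closed orbit, and \emph{aperiodic} otherwise. A map onto $\tO$ is \emph{almost one-to-one} if its fibers over a residual set are singletons.

\begin{theorem}
\label{Theorem_automorphic}Let $\cV$ be an open set meeting the lift of a regular control set. If $\sigma$ is periodic, then $\cV$ meets a periodic orbit in $\cG$. If $\sigma$ is aperiodic, then $\cV$ meets a minimal set $\cK\subset\cG$ for which $P:\cK\rightarrow\tO$ is almost one-to-one.
\end{theorem}

\begin{proof}
Take $O,s,v,L,Q$ from Lemma \ref{Lemma_window} and put $\ell:=2L+T(Q)+2$. For $t\geq\ell$ and $\eta,\eta\cdot t\in\cl O$, the set
\[
\Gamma(\eta,t):=\left\{u\in\cU\ \left\vert
\begin{array}{c}
u=v\text{ on }[0,L],\quad\theta_{t}u=v\text{ on }[-L,0],\\
\psi(t,s(\eta),u)=s(\eta\cdot t)
\end{array}
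\right.\right\}
\]
is nonvoid by Theorem \ref{Theorem_main}. If $\sigma$ is periodic, then $\eta\cdot t=\eta$ for some $t\geq\ell$, and the $t$-periodic extension of a control in $\Gamma(\eta,t)$ proves the assertion. Now let $\sigma$ be aperiodic.

Step 1. Since $\tO$ has no periodic points, we may shrink $O$ so that $(O\cdot t)\cap O=\emptyset$ for $1\leq t\leq\ell$. For $\xi\in\tO$, any two elements of $\{t\mid\xi\cdot t\in O\}$ then differ by less than $1$ or by more than $\ell$. So this set splits into clusters of diameter at most $1$. Let $S(\xi)$ be the set of their infima, enumerated increasingly as $r_{n}=r_{n}(\xi)$, $n\in\mathbb{Z}$, with $r_{0}\leq0<r_{1}$. By minimality there is $\ell^{\prime}$ such that, for all $\xi$,
\[
\ell\leq r_{n+1}-r_{n}\leq\ell^{\prime},\qquad\xi\cdot r_{n}\in\cl O,\qquad S(\xi\cdot t)=S(\xi)-t.
\]
The set $S(\xi)$ meets an open interval if and only if this interval contains rationals $a<b$ with $\xi\cdot b\in O$ and $(\xi\cdot[a-1,a])\cap O=\emptyset$. This is a Borel condition on $\xi$, so the $r_{n}$ are Borel functions.

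Step 2. For $t\in[\ell,\ell^{\prime}]$, the set-valued map $\Gamma$ has a compact graph. By the theorem of Kuratowski and Ryll-Nardzewski \cite[Theorem 12.13]{Kechris} it has a Borel selection $c(\eta,t)$. Define
\[
u_{\xi}(t):=c(\xi\cdot r_{n},r_{n+1}-r_{n})(t-r_{n})\quad\text{for }t\in[r_{n},r_{n+1}).
\]
One trajectory for this control passes through $s(\xi\cdot r_{n})$ at time $r_{n}$ for every $n$. Let $z_{\xi}$ be its value at time $0$. The map $k(\xi):=(u_{\xi},z_{\xi})$ is Borel and satisfies
\[
k(\xi\cdot t)=\Phi_{t}k(\xi),\qquad P(k(\xi))=\xi,\qquad\Phi_{r_{0}}k(\xi)\in\cV.
\]
All these trajectories consist of segments of duration at most $\ell^{\prime}$ with end points in $s(\cl O)$. The union of all such segments is a compact subset of $G$. Hence $\cl k(\tO)$ is a compact subset of $\cG$.

Step 3. Being Borel, $k$ has a continuous restriction to a dense $G_{\delta}$ set $\Omega_{0}\subset\tO$; cf. \cite[Theorem 8.38]{Kechris}. Put $\cK:=\cl k(\Omega_{0})$. By continuity of $P$ and of $k|_{\Omega_{0}}$, the only point of $\cK$ over $\xi\in\Omega_{0}$ is $k(\xi)$. For every $t$, the set $\Omega_{0}\cap(\Omega_{0}\cdot(-t))$ is dense in $\Omega_{0}$. Its image under $k$ is dense in $\cK$ and is mapped into $\cK$ by $\Phi_{t}$. So $\cK$ is invariant, and it meets $\cV$. A nonvoid closed invariant subset of $\cK$ projects onto $\tO$ and hence contains $k(\Omega_{0})$. Thus $\cK$ is minimal.
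\end{proof}

\begin{remark}
Let $\sigma$ be aperiodic. Since $q$ maps meager sets to meager sets, the degree of $D$ is the least cardinality of a fiber $\cK_{\omega}$ among all minimal sets $\cK\subset\cG$ and all $\omega$. In particular, the degree is one if and only if $\cG$ contains a minimal almost one-to-one extension of $\Omega$. This is a converse to the construction of control sets from equilibria in \cite{CF25}. Example \ref{Example_bundle} shows that ``almost'' cannot be omitted.
\end{remark}

We now obtain the nonautonomous counterpart of the correspondence in \cite[Chapter 4]{ColK00}. Let $\mathfrak{T}$ be the family of closed invariant sets $\cT\subset\cU\times X$ such that $\Phi$ is topologically transitive on $\cT$, the union of the minimal subsets is dense in $\cT$, and $\pX\cT$ has nonvoid interior. The first two conditions define the M-systems of Glasner and Weiss \cite{GW93}.

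\begin{theorem}
\label{Theorem_equivalence}Let system (\ref{control}) be accessible. Every $\cT\in\mathfrak{T}$ lies in the lift of exactly one control set with nonvoid interior. The map $D\mapsto\cD$ is a bijection from the control sets with nonvoid interior onto the maximal elements of $\mathfrak{T}$.
\end{theorem}

\begin{proof}
The lifts belong to $\mathfrak{T}$ by Lemma \ref{Lemma_criteria}(i) and Theorems \ref{Theorem_mixing} and \ref{Theorem_automorphic}. Hence the second assertion follows from the first. Different cores are disjoint open sets, so the intersection of their closures is nowhere dense. This gives uniqueness.

For existence, let $\cT\in\mathfrak{T}$ and $W:=\inte\pX\cT$. There is a minimal set $\cK\subset\cT$ such that $K=\pX\cK$ meets $W$. Choose an open set $W_{0}$ meeting $K$ and $t>0$ with $\R_{\pm t}(W_{0})\subset W$. By accessibility, the nonvoid open subset $\cK\cap\pX^{-1}W_{0}$ of $\cK$ is covered by its relatively closed subsets
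\[
\mathcal{F}_{j}:=\{k\in\cK\cap\pX^{-1}W_{0}\mid\{\pO(k)\cdot t\}\times B_{j}\subset\R_{t}(\pX k)\}.
\]
By Baire's theorem and Lemma \ref{Lemma_minimal}(iii), some $\pO\mathcal{F}_{j}$ contains a nonvoid open set $O$. Then $V^{+}:=(O\cdot t)\times B_{j}$ is an open subset of $W\cap\R^{+}(K)$. In the same way we find a nonvoid open set $V^{-}\subset W\cap\R^{-}(K)$. By transitivity of $\cT$, some trajectory leads from $V^{+}$ to $V^{-}$. Hence $\R^{+}(V^{+})$ and $\R^{-}(V^{-})$ meet $K$. By Lemma \ref{Lemma_core}, $K$ lies in the open core $G$ of a control set $D$.

Thus $\cV:=\cT\cap\pX^{-1}G$ is nonvoid and open in $\cT$. By transitivity, the sets $\bigcup_{t>n}\Phi_{t}\cV$ and $\bigcup_{t>n}\Phi_{-t}\cV$, $n\in\mathbb{N}$, are open and dense in the locally compact space $\cT$. So their intersection is dense. The trajectory of a point in this intersection visits $G$ at arbitrarily large positive and negative times. By Lemma \ref{Lemma_properties}(i) the point belongs to $\cG$, and therefore $\cT\subset\cD$.
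\end{proof}

\section{Examples\label{Section6}}

This section shows that the preceding statements cannot be simplified. All systems below have additive controls with $\inte U\neq\emptyset$ and $m=d$, so they are accessible.

\begin{proposition}
Every minimal covering flow $q:\tO\rightarrow\Omega$ of finite degree is the phase flow of a compact regular control set of a system $\dot{x}=f_{0}(\omega\cdot t,x)+u$, $|u|\leq1$, in some $\mathbb{R}^{d}$.
\end{proposition}

\begin{proof}
Cover $\tO$ by $d$ open sets on which $q$ is injective. A subordinate partition of unity defines a map $h_{0}:\tO\rightarrow\mathbb{R}^{d}$ which is injective on each fiber. The pairs $\xi\neq\xi^{\prime}$ with $q(\xi)=q(\xi^{\prime})$ form a compact set. Hence, for small $\delta>0$ and large $c$, the map $h(\xi):=c\int_{0}^{\delta}h_{0}(\xi\cdot t)\,dt$ satisfies $|h(\xi)-h(\xi^{\prime})|>6$ for all these pairs. It has a continuous derivative $\dot{h}$ along the flow. Take a smooth function $\chi$ with $\chi(y)=1$ for $|y|\leq2$ and $\chi(y)=0$ for $|y|\geq3$, and put
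\[
f_{0}(\omega,x):=\sum_{q(\xi)=\omega}\chi(x-h(\xi))\bigl(\dot{h}(\xi)+h(\xi)-x\bigr).
\]
The map $(\xi,y)\mapsto(q(\xi),h(\xi)+y)$ identifies $\tO\times\{|y|<2\}$ with an open subset of $X$. There the system is the product of the flow on $\tO$ and $\dot{y}=-y+u$. For the latter, the reachable set from $y$ at time $t$ is the closed ball with center $e^{-t}y$ and radius $1-e^{-t}$. Hence $\tO\times\{|y|\leq1\}$ is a control set with core $\tO\times\{|y|<1\}$. By uniqueness in Theorem \ref{Theorem_main}, its phase map is $(\xi,y)\mapsto\xi$.
\end{proof}

The next two examples use an almost periodic function of the classical type with zero mean and unbounded primitive; cf. Conley and Miller \cite{CM65}. Let $\Omega=\mathbb{T}^{\mathbb{N}}$ and $\omega\cdot t=(\omega_{k}+\gamma_{k}t)_{k}$ with rationally independent $\gamma_{k}\in[k^{-2},2k^{-2}]$. Put $a(\omega):=-\sum_{k}\gamma_{k}\sin\omega_{k}$ and
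\[
A(t,\omega):=\int_{0}^{t}a(\omega\cdot s)\,ds=\sum\nolimits_{k}\bigl(\cos(\omega_{k}+\gamma_{k}t)-\cos\omega_{k}\bigr).
\]
For $\omega^{0}:=(0,0,\dots)$ and $\omega^{1}:=(\pi,\pi,\dots)$ we have $-A(t,\omega^{0})=A(t,\omega^{1})=g(t)$, where $g(t):=\sum_{k}(1-\cos\gamma_{k}t)\geq0$. The terms with $|t|\leq k^{2}\leq4|t|$ show that $g(t)\geq c(\sqrt{|t|}-1)$ for some $c>0$.

\begin{example}
\label{Example_slit}Exact controllability can fail in the interior of a control set. Choose $\kappa>0$ with $\kappa^{2}>\max|a|$ and $\rho>2\kappa^{3}$, and consider
\[
\dot{x}=a(\omega\cdot t)x-x^{3}+u,\qquad u\in[-\rho,0].
\]
Up to a translation of $u$, this has the form of \cite[Example 4]{CF25}. We cut off the cubic term for $|x|>2\kappa$ to make all solutions global. For $u=0$ the strip $\Sigma:=\Omega\times[-\kappa,0]$ is positively invariant, and the nonzero solutions in it satisfy
\begin{equation}
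x(t)^{-2}=e^{-2A(t,\omega)}\Bigl(x(0)^{-2}+2\int_{0}^{t}e^{2A(s,\omega)}ds\Bigr). \label{Bernoulli}
\end{equation}
Over $\omega^{1}$ the bracket becomes negative as $t\rightarrow-\infty$, so zero is the only entire solution in $\Sigma$ over $\omega^{1}$. For $z\in\Sigma$, the limit set of $\psi(t,z,0)$ as $t\rightarrow\infty$ is invariant and projects onto $\Omega$. Hence it contains $(\omega^{1},0)$ and thus $\Omega\times\{0\}$. For $u=-\rho$ the solution falls below $-\kappa$ and stays there. Since $\R_{t}(z)$ is an interval, it follows that $\Sigma\subset\cl\R^{+}(z)$. So $\Sigma$ lies in a control set $D$.

Now define
\[
b(\omega):=\Bigl(2\int_{-\infty}^{0}e^{2A(s,\omega)}ds\Bigr)^{-1/2}\in[0,\kappa).
\]
This function is upper semicontinuous and $b(\omega^{0})>0$. By (\ref{Bernoulli}), $-b(\omega\cdot t)$ is a solution for $u=0$. Since $u\leq0$, the open set $H:=\{(\omega,x)\mid x<-b(\omega)\}$ satisfies $\R^{+}(H)=H$. It meets $D$, so $\core D\subset H$. The points $(\omega^{0},x)$ with $-b(\omega^{0})\leq x<0$ therefore lie in $\inte D$ but cannot be reached from any point of the core.
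\end{example}

\begin{example}
Density of the minimal sets cannot be dropped from Theorem \ref{Theorem_equivalence}. Consider $\dot{x}=a(\omega\cdot t)+u$ with $u\in[0,1]$. Let $O_{1},O_{2}\subset\Omega$ be nonvoid open sets which depend on the first $n$ coordinates only. There are arbitrarily large $t$ and points $\omega\in O_{1}$ with $\omega\cdot t\in O_{2}$. Replace all remaining coordinates of $\omega$ by a common value running from $0$ to $\pi$. Then $A(t,\omega)$ takes every value of modulus at most $g(t)-4n$. Hence the closed invariant set $\{0\}\times X$ is topologically transitive, and it projects onto $X$.

On the other hand, $\varphi(t,(\omega^{1},x),u)\geq x+g(t)\rightarrow\infty$ as $t\rightarrow\infty$, for all $x$ and $u$. So $\Phi$ has no minimal set. By Theorem \ref{Theorem_core} there is no control set with nonvoid interior.
\end{example}

\begin{example}
\label{Example_bundle}A control set of degree one need not contain the graph of any continuous map $\Omega\rightarrow M$. Let $\Omega=\mathbb{T}^{2}$ be as in Example \ref{Example_circle}. A smooth map $\mathbb{T}^{2}\rightarrow\mathbb{CP}^{1}$ of degree one defines orthogonal projections $\Pi(\omega)$ of rank one in $\mathbb{C}^{2}$. Their images form a line bundle with nonzero Chern class, so every continuous section of it has a zero. Write $\Pi=\Pi(\omega\cdot t)$ and let $\dot{\Pi}$ be its time derivative. With a bounded smooth function $\beta$ such that $\beta(r)=1-r$ on $[0,4]$, consider
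\[
\dot{x}=(\dot{\Pi}\Pi-\Pi\dot{\Pi})x-(I-\Pi)x+\beta(|\Pi x|^{2})\Pi x+u,\qquad|u|\leq1/4.
\]
The first term generates Kato's parallel transport \cite{Kato}, which is unitary and intertwines $\Pi(\omega)$ with $\Pi(\omega\cdot t)$. In a transported orthonormal frame adapted to $\Pi$, the system reads
\[
\dot{y}_{1}=\beta(|y_{1}|^{2})y_{1}+v_{1},\qquad\dot{y}_{2}=-y_{2}+v_{2},\qquad|v|\leq1/4.
\]
The circle bundle $Y:=\{(\omega,x)\mid\Pi(\omega)x=x,\ |x|=1\}$ is invariant for $u=0$, and its minimal subsets are robust by Lemma \ref{Lemma_criteria}(ii). The controls $v=(icy_{1},0)$ with real $|c|\leq1/4$ join any point of $Y_{\omega}$ to any point of $Y_{\omega\cdot t}$ for $t\geq4\pi$. By Theorem \ref{Theorem_core}, $Y$ lies in the core of a regular control set $D$, which has degree one by Corollary \ref{Corollary_degree}. The closed set $\{|\Pi x|\geq1/2\}$ is positively invariant and contains $Y$, so it contains $D$. A continuous map $\alpha$ with graph in $D$ would give the section $\Pi(\omega)\alpha(\omega)$ without zeros, which is impossible.
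\end{example}

\end{document}
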